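\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\ep}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}

\title{A realization theorem for minimal norm and minimal time functions
of Schr\"odinger equations in a ball}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For internally controlled Schr\"odinger equations under the geometric control
condition, Y.~Zhang proved that the minimal $L^\infty$-in-time norm $M_T$ of
null controls of a nonzero state is continuous and strictly decreasing in the
time $T$, and that minimal time and minimal norm controls are equivalent. We
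determine what remains of this in the unit ball of $\R^n$, $n\ge2$, controlled
from a concentric ball of radius at most $1/\sqrt2$. For any $T_*>0$, a function
$F:[T_*,\infty)\to(0,\infty]$ is the minimal norm function of some nonzero state
if and only if it is non-increasing, right-continuous and satisfies
$\inf TF(T)>0$. The state can be taken smooth. Minimal time functions on bounded
ranges of the control bound have the same description. A second theorem
realizes one particular step function for many control regions without
symmetry. The proofs place a Besicovitch type family of wave packets inside the
Dirichlet spectrum of the ball.

\medskip
\noindent\textbf{Key words.} minimal norm, minimal time, bang-bang property,
Schr\"odinger equations, Besicovitch sets, Bessel functions

\medskip
\noindent\textbf{AMS Subject Classifications.} 35Q93, 93C20, 49J30
\end{abstract}

\section{Introduction}

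Let $n\ge2$, let $\Omega$ be the open unit ball of $\R^n$, and let
$\omega\subset\Omega$ be a nonempty open set with characteristic function
$\chi_\omega$. The inner product and the norm of the complex space $L^2(\Omega)$
are written $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$, and $\Delta$ is the
Dirichlet Laplacian. The controlled equation is
\begin{equation}\label{eq}
\left\{\begin{array}{ll}
\partial_ty+i\Delta y=\chi_\omega u&\mbox{in }\Omega\times\R^+,\\
y=0&\mbox{on }\partial\Omega\times\R^+,\\
y(0)=y_0&\mbox{in }\Omega.
\end{array}\right.
\end{equation}
Controls belong to $L^\infty(\R^+;L^2(\Omega))$, whose norm is
$\|\cdot\|_\infty$, and $y(\cdot;y_0,u)$ is the solution. For $M,T>0$, the
minimal time and minimal norm problems are
\begin{description}
\item ~~~$(TOCP)_M$: $T_M(y_0)\triangleq\inf\{s>0;\ y(s;y_0,u)=0
\mbox{ for some $u$ with }\|u\|_\infty\le M\}$;
\item ~~~$(NOCP)_T$: $M_T(y_0)\triangleq
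\inf\{\|\chi_{(0,T)}u\|_\infty;\ y(T;y_0,u)=0\}$.
\end{description}
Here $\inf\emptyset=\infty$, and controls attaining the infima are called
optimal. The problem $(TOCP)_M$ has the bang-bang property if each of its
optimal controls satisfies $\|u(t)\|=M$ for a.e. $t\in(0,T_M)$.

Zhang \cite{Z} studied these problems on smooth bounded domains, with $y_0\ne0$
and with $\omega$ satisfying the geometric control condition. In that setting
$T\mapsto M_T$ is a continuous decreasing bijection of $(0,\infty)$, with
inverse $M\mapsto T_M$. This gives the equivalence theorem of \cite{Z}: optimal
controls of $(TOCP)_M$ are optimal for $(NOCP)_{T_M}$, and optimal controls of
$(NOCP)_T$, extended by zero, are optimal for $(TOCP)_{M_T}$.

We ask which functions can occur as $M_T$ and $T_M$ without the geometric
condition. Call a function $F$, from a subinterval of $(0,\infty)$ to
$(0,\infty]$, \emph{admissible} if
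\[
F\mbox{ is non-increasing and right-continuous, and }\ \inf_t\,tF(t)>0 .
\]
For elementary reasons both $M_T$ and $T_M$ are admissible, whatever $\omega$
is (Lemma \ref{basic}). Our first main result says that, in a very simple
geometry, there is no other constraint away from small times.

\begin{Theorem}\label{main}
Let $\omega=\{|x|<a\}$ with $0<a\le1/\sqrt2$, and let $T_*,M_*>0$.
\begin{description}
\item $(i)$ A function $F:[T_*,\infty)\to(0,\infty]$ is admissible if and only
if there is $y_0\in L^2(\Omega)\setminus\{0\}$ such that $M_T(y_0)=F(T)$ for
all $T\ge T_*$.
\item $(ii)$ A function $G:(0,M_*]\to(0,\infty]$ is admissible if and only if
there is $y_0\in L^2(\Omega)\setminus\{0\}$ such that $T_M(y_0)=G(M)$ for all
$M\in(0,M_*]$.
\end{description}
In both cases one can take
$y_0\in\bigcap_kD(\Delta^k)\subset C^\infty(\overline\Omega)$. If
$F(T_*)<\infty$ in $(i)$, one can also have $M_T(y_0)<\infty$ for every $T>0$.
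\end{Theorem}

The control system is fixed here, and only the initial state varies. The
minimal norm can jump at a dense set of times, or be a Cantor staircase, or have
a positive limit as $T\to\infty$. The next consequence shows how badly the
equivalence can fail.

\begin{Corollary}\label{cor}
For $\omega$ as in Theorem \ref{main}, there is
$y_0\in C^\infty(\overline\Omega)$, null controllable in every positive time,
such that
\[
M_T=1/\lfloor T\rfloor\quad(T\ge1),\qquad T_M=\lceil1/M\rceil\quad(0<M<1).
\]
It has the following properties.
\begin{description}
\item $(i)$ If $M<1$ and $1/M\notin\mathbb N$, then $(TOCP)_M$ has infinitely
many optimal controls and lacks the bang-bang property. Some of these controls
are not optimal for $(NOCP)_{T_M}$.
\item $(ii)$ If $T>2$ and $T\notin\mathbb N$, then some optimal control of
$(NOCP)_T$, extended by zero, is not optimal for $(TOCP)_{M_T}$.
\end{description}
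\end{Corollary}

The argument of \cite{Z} follows that of Wang and Zuazua \cite{WZu} for heat
equations, and uses the bang-bang theorem of Loh\'eac and Tucsnak \cite{LT}. The
closest work without controllability is that of Wang and Zhang \cite{WZh}. They
assume a unique continuation property and, roughly, that a control acting on
$(0,t)$ can always be replaced by one acting on $(t,T)$. They then prove the
bang-bang property for all $M$ strictly between two extreme values of the
minimal norm. For the state in Corollary \ref{cor} these values are $0$ and
$\infty$, so their conclusion does not extend to (\ref{eq}). We know of no
earlier result which prescribes the minimal norm function as Theorem \ref{main}
does.

Our second main result realizes only one step function, but needs no symmetry.

\begin{Theorem}\label{second}
Suppose that $a\triangleq\sup_{x\in\omega}|x|<1$, and that either
$a\le1/\sqrt2$ or the set $\overline\omega\cap\{|x|=a\}$ is finite. Then for
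each $T_*>0$ there is $y_0\in L^2(\Omega)$ such that
\[
M_T(y_0)=\infty\quad(0<T<T_*),\qquad M_T(y_0)=1\quad(T\ge T_*).
\]
For this state, the conclusions of Corollary \ref{cor}$(i)$ hold for all $M>1$.
\end{Theorem}

The geometric condition enters \cite{Z} through exact controllability in every
time. In the disc, Anantharaman, L\'eautaud and Maci\`a \cite{ALM} proved this
controllability whenever $\omega$ contains all points of $\Omega$ near some
boundary point. Theorem \ref{second} concerns the opposite situation. It covers
every polyhedron and every ball with closure in $\Omega$, except the concentric
balls of radius larger than $1/\sqrt2$. We do not settle that case, nor do we
describe the possible behaviour of $M_T$ as $T\to0$.

The mechanism is as follows. For a large angular momentum, consecutive
eigenfunctions whose caustics surround $\omega$ become almost proportional on
$\omega$. Their eigenvalues are close to a quadratic sequence
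$\lambda_0+Aj-bj^2$ with $A$ large. The coefficient $b$ vanishes at the caustic
radius $1/\sqrt2$, and takes every positive value at larger radii. Thus
$\int\|\chi_\omega\varphi(t)\|\,dt$, for a free solution $\varphi$, can imitate
the space-time $L^1$ norm of an arbitrarily slow Schr\"odinger wave on a circle.
We build such a wave from packets which are disjoint at selected times and
overlap heavily at others. Control is then cheap only at the selected times.

Several ideas come from earlier work. Fefferman \cite{Fe} placed wave packets on
a Besicovitch set. Lemma \ref{tubes} is a finite form of the Venetian blind
construction (see Falconer \cite{Fa}), written with digit expansions in the
spirit of Sawyer \cite{S}. A Schr\"odinger flow on the circle also appears as a
limit model for the disc in \cite{ALM}. Bonami and R\'ev\'esz \cite{BR} showed
that trigonometric polynomials with large gaps can concentrate in $L^1$, and
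summed such polynomials over disjoint sets. They choose their frequencies,
whereas ours are imposed by the Laplacian. Moreover, prescribing $M_T$ exactly
requires matching $L^1$ and $L^\infty$ bounds.

Section 2 constructs the waves on the circle. Section 3 transfers them to the
ball and proves Theorem \ref{main} and Corollary \ref{cor}. Section 4 proves
Theorem \ref{second}.

\section{Concentration of waves on the circle}

In this section $\zeta$ is a one-dimensional space variable. The circle
$\T=\R/2\pi\mathbb Z$ carries the measure $d\zeta/2\pi$. All intervals have
positive length.

\begin{Lemma}\label{tubes}
Let $r,\eta,\kappa>0$, and let $K\subset[0,r]$ be nonempty and compact. There
are $\delta>0$ and a finite family of $N\ge2$ affine functions $X_\alpha$ such
that
\begin{align}
|X_\alpha(t)-X_{\alpha'}(t)|&\ge\frac{\delta}{\eta}\dist(t,K)
&&\mbox{if }\alpha\ne\alpha'\mbox{ and }\dist(t,K)\ge\eta,\label{sep}\\
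\Big|\bigcup_\alpha[X_\alpha(t),X_\alpha(t)+\delta]\Big|&\le\kappa N\delta
&&\mbox{if }t\in K.\label{overlap}
\end{align}
\end{Lemma}

\begin{proof}
Let $\varrho>0$ and let $Q\ge2$ be an integer. Choose $t_1<\dots<t_D$ in $K$ so
that each point of $K$ is within $\varrho$ of one of them. For
$\alpha\in\{0,\dots,Q-1\}^D$, set
\[
X_\alpha(t)=\sum_{j=1}^D\alpha_jQ^{-j}\ell_j(t),\qquad
\ell_j(t)=e^{-t_j/\eta}(t-t_j).
\]
Thus $N=Q^D$. Take $\delta=Q^{-D}\eta e^{-r/\eta}$.

Suppose that $\dist(t,K)\ge\eta$. Then
\[
|t-t_{j+1}|\le|t-t_j|\Big(1+\frac{t_{j+1}-t_j}{\eta}\Big)
\le|t-t_j|\,e^{(t_{j+1}-t_j)/\eta},
\]
so $|\ell_j(t)|$ is non-increasing in $j$. If $j$ is the first index with
$\alpha_j\ne\alpha_j'$, we get
\[
|X_\alpha(t)-X_{\alpha'}(t)|\ge
|\ell_j(t)|\Big(Q^{-j}-(Q-1)\sum_{j<k\le D}Q^{-k}\Big)=Q^{-D}|\ell_j(t)|.
\]
This gives (\ref{sep}).

Suppose that $t\in K$, and choose $j$ with $|t-t_j|\le\varrho$. Then
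$|\ell_j(t)|\le\varrho$, and $|\ell_k(t)|\le r$ for all $k$. Once
$\alpha_1,\dots,\alpha_{j-1}$ are fixed, $X_\alpha(t)$ lies in an interval of
length $Q^{1-j}\varrho+Q^{-j}r$. Hence the measure in (\ref{overlap}) is at most
\[
Q^{j-1}(Q^{1-j}\varrho+Q^{-j}r+\delta)\le\varrho+(r+\eta)/Q.
\]
Since $N\delta=\eta e^{-r/\eta}$ is independent of $\varrho$ and $Q$, it remains
to take $\varrho$ small and $Q$ large.
\end{proof}

\begin{Lemma}\label{line}
For each $\ep\in(0,1)$ there is $C_\ep\ge1$, depending only on $\ep$, with the
following property. Let $0<r<s$, and let $I\subset(0,r)$ be a compact interval.
Then there are $\beta>0$ and $g\in C_c^\infty(\R)$ such that
\begin{equation}\label{Psi}
\Psi(\zeta,t)=\int_\R g(\xi)e^{i(\zeta\xi-\beta t\xi^2)}\,d\xi
\end{equation}
satisfies
\begin{gather}
\sup_{\R\times I}|\Psi|<1+\ep,\qquad
\sup_{\R\times[s,\infty)}|\Psi|<C_\ep,\label{line1}\\
\int_0^r\|\Psi(\cdot,t)\|_{L^1(\R)}\,dt
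<(1+\ep)\,|I|\,\|\Psi(\cdot,0)\|^2_{L^2(\R)}.\label{line2}
\end{gather}
\end{Lemma}

\begin{proof}
It is enough to find $g$ in the Schwartz class. Indeed, approximation in that
class by compactly supported functions preserves these strict inequalities.

\textit{Step 1. The packets.}

Fix $\gamma\in C_c^\infty(0,1)$ with $0\le\gamma\le1$ and
$(1+\ep)\|\gamma\|_{L^2}>1$. Write
$\gamma(\zeta)=\int g_0(\xi)e^{i\zeta\xi}d\xi$, and put
$C_\ep=\|g_0\|_{L^1}+2$. Choose $0<\eta<\min\{\min I,\,s-r\}$ and $\kappa>0$ so
small that
\begin{equation}\label{small}
|I|+2\eta+r\sqrt\kappa<(1+\ep)\|\gamma\|_{L^2}|I|.
\end{equation}
Apply Lemma \ref{tubes} to $K=\{t\in[0,r];\ \dist(t,I)\ge\eta\}$. For $\beta>0$,
let $2\beta\xi_\alpha$ be the slope of $X_\alpha$, and define
\begin{align*}
\Gamma(\zeta,\tau)&=\int_\R\delta g_0(\delta\xi)e^{i(\zeta\xi-\tau\xi^2)}d\xi,\\
\Psi_\beta(\zeta,t)&=\sum_\alpha e^{i(\zeta\xi_\alpha-\beta t\xi_\alpha^2)}\,
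\Gamma(\zeta-X_\alpha(t),\beta t).
\end{align*}
Then $\Psi_\beta$ has the form (\ref{Psi}) with a Schwartz function $g$. Let
$\Phi_\beta$ be the same sum with $\Gamma(\cdot,\beta t)$ replaced by
$\Gamma(\cdot,0)=\gamma(\cdot/\delta)$. As $\beta\to0$,
\begin{equation}\label{wkb}
\Psi_\beta-\Phi_\beta\to0\ \mbox{ in }L^1(\R)\cap L^\infty(\R),
\mbox{ uniformly for bounded }t.
\end{equation}
For $t\in I\cup[s,\infty)$, the terms of $\Phi_\beta$ have disjoint supports by
(\ref{sep}). At these times
\begin{equation}\label{flat}
|\Phi_\beta|\le1,\qquad
\|\Phi_\beta(\cdot,t)\|_{L^2}^2=S\triangleq N\delta\|\gamma\|_{L^2}^2.
\end{equation}
In particular, the first bound in (\ref{line1}) holds for small $\beta$.

\textit{Step 2. The $L^1$ bound.}

The $L^2$ norm of $\Psi_\beta(\cdot,t)$ does not depend on $t$. By (\ref{wkb})
and (\ref{flat}), the $L^2$ norms of both $\Psi_\beta(\cdot,t)$ and
$\Phi_\beta(\cdot,t)$ therefore tend to $\sqrt S$, uniformly on $[0,r]$. The
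support of $\Phi_\beta(\cdot,t)$ has measure at most $N\delta$, and at most
$\kappa N\delta$ when $t\in K$. The Cauchy--Schwarz inequality and
(\ref{small}) give
\[
\limsup_{\beta\to0}\int_0^r\|\Psi_\beta(\cdot,t)\|_{L^1}dt
\le(|I|+2\eta+r\sqrt\kappa)\sqrt{N\delta S}<(1+\ep)|I|S.
\]
So (\ref{line2}) holds for small $\beta$.

\textit{Step 3. Large times.}

We have $|\Gamma|\le\|g_0\|_{L^1}$, and an integration by parts gives
$|\zeta\,\Gamma(\zeta,\tau)|\le C(1+\tau)$ for $\tau\ge0$. Let
$t\ge\max\{s,2r\}$. By (\ref{sep}), the points $X_\alpha(t)$ are at least
$\delta t/(2\eta)$ apart. So all but at most one of them are at distance at
least $\delta t/(4\eta)$ from a given $\zeta$. Consequently
\[
|\Psi_\beta(\zeta,t)|\le\|g_0\|_{L^1}+C'(t^{-1}+\beta),
\]
with $C'$ independent of $\zeta,t,\beta$. This is at most $C_\ep-1$ when
$t\ge2C'$ and $\beta\le1/(2C')$. On the remaining bounded part of $[s,\infty)$,
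we use (\ref{wkb}) and (\ref{flat}). The second bound in (\ref{line1}) follows.
\end{proof}

\begin{Proposition}\label{circle}
Let $\ep,C_\ep,r,s,I$ be as in Lemma \ref{line}. There are $b>0$, $L>2s$ and a
nonzero finite sum
$\psi(\zeta,t)=\sum_{j=0}^{N_0}c_je^{i(j\zeta-bj^2t)}$ such that
\begin{gather}
\max_{\T\times I}|\psi|<1+\ep,\qquad\max_{\T\times[s,L]}|\psi|<C_\ep,\label{c1}\\
\int_0^r\|\psi(\cdot,t)\|_{L^1(\T)}\,dt<(1+\ep)|I|\sum_j|c_j|^2,\label{c2}\\
\int_0^L\max_\zeta\Big|\sum_j\tilde c_je^{i(j\zeta-bj^2t)}\Big|\,dt\le L
\quad\mbox{whenever }|\tilde c_j|=|c_j|\mbox{ for all }j.\label{c3}
\end{gather}
\end{Proposition}

\begin{proof}
A shift of the index $j$ only translates the moduli of these sums in $\zeta$, by
an amount depending on $t$. So we may allow negative indices. With $\beta,g$
from Lemma \ref{line} and $0<h<1$, put $c_j=hg(hj)$ and $b=\beta h^2$. Below,
$C$ depends only on $g$ and $\beta$. We have $|c_j|\le Ch$, and $c_j=0$ for
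$|j|>C/h$.

\textit{Step 1. Proof of (\ref{c3}), by Weyl differencing.}

The squared modulus of the sum in (\ref{c3}) is at most
$\sum_{|d|\le C/h}|F_d(t)|$, where
\[
F_d(t)=\sum_j\tilde c_{j+d}\,\overline{\tilde c_j}\,e^{-2ibdjt}.
\]
Here $|F_0|\le Ch$. For $d\ne0$, the function $F_d$ has period $\pi/(b|d|)$, and
its mean square over a period is at most $Ch^3$ by Parseval's identity. Hence
\[
\frac1L\int_0^L|F_d|^2dt\le Ch^3\Big(1+\frac{\pi}{b|d|L}\Big)
\le C\Big(h^3+\frac h{|d|L}\Big).
\]
Taking square roots and summing, we obtain
\[
\frac1L\int_0^L\sum_d|F_d|\,dt\le C(h^{1/2}+L^{-1/2}).
\]
Fix $L>2s$ so that the right side is at most $1$ for all small $h$. The
Cauchy--Schwarz inequality gives (\ref{c3}).

\textit{Step 2. Proof of (\ref{c1}) and (\ref{c2}).}

By Poisson summation,
$\psi(\zeta,t)=\sum_{l\in\mathbb Z}\Psi((\zeta+2\pi l)/h,t)$. For
$|\zeta|\le\pi$ and $t\in[0,L]$, the sum of the terms with $l\ne0$ tends to zero
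uniformly as $h\to0$. Thus (\ref{line1}) gives (\ref{c1}) for small $h$. Also,
\[
\|\psi(\cdot,t)\|_{L^1(\T)}\le\frac h{2\pi}\|\Psi(\cdot,t)\|_{L^1(\R)},\qquad
\sum_j|c_j|^2=\frac h{2\pi}\big(\|\Psi(\cdot,0)\|_{L^2(\R)}^2+o(1)\big).
\]
So (\ref{line2}) gives (\ref{c2}) for small $h$.
\end{proof}

\section{Realization of the functions $M_T$ and $T_M$}

\subsection{General properties of the two functions}

We say that a control $u$ with bounded support in time \emph{steers} $y_0$ if
\begin{equation}\label{steer}
y_0=-\int_0^\infty e^{it\Delta}\chi_\omega u(t)\,dt.
\end{equation}
When $u$ vanishes outside $(0,T)$, this means that $y(T;y_0,u)=0$. For a free
solution $\varphi(t)=e^{-it\Delta}\varphi(0)$, it implies
\begin{equation}\label{dual}
\langle y_0,\varphi(0)\rangle
=-\int_0^\infty\langle u(t),\chi_\omega\varphi(t)\rangle\,dt.
\end{equation}

\begin{Lemma}\label{basic}
Let $y_0\ne0$. The functions $T\mapsto M_T$ and $M\mapsto T_M$ are admissible on
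$(0,\infty)$. Both infima are attained when finite, and
\begin{equation}\label{inverse}
M_T\le M\iff T_M\le T .
\end{equation}
\end{Lemma}

\begin{proof}
Let $\mathcal R$ be the set of $(T,M)\in(0,\infty)^2$ such that $y_0$ is steered
by a control vanishing outside $(0,T)$ with $\|u\|_\infty\le M$. It is stable
under increasing $T$ or $M$. By weak star compactness, it is closed in
$(0,\infty)^2$. By (\ref{steer}), $TM\ge\|y_0\|$ on $\mathcal R$. Hence finite
infima are attained, and each side of (\ref{inverse}) means
$(T,M)\in\mathcal R$. Both functions are non-increasing and have closed sublevel
sets, so they are right-continuous.
\end{proof}

\subsection{Properties of the eigenfunctions}

For an integer $m\ge1$, put $\nu=m+n/2-1$. Let $\mu_{m,1}<\mu_{m,2}<\cdots$ be
the positive zeros of the Bessel function $J_\nu$. Let $e_{m,k}$ be the positive
multiple of
\[
(x_1+ix_2)^m|x|^{-\nu}J_\nu(\mu_{m,k}|x|)
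\]
normalized by $\|\chi_\omega e_{m,k}\|=1$. Then
$-\Delta e_{m,k}=\mu_{m,k}^2e_{m,k}$. For fixed $m$, these functions form an
orthogonal basis of the space $\mathcal H_m\subset L^2(\Omega)$ of functions
$(x_1+ix_2)^mf(|x|)$. The spaces $\mathcal H_m$ are mutually orthogonal.

We use three classical facts.
\begin{description}
\item (B1) $\mu_{m,1}>\nu$ and $\mu_{m,k+1}-\mu_{m,k}\ge\pi$. Hence
$|\mu_{m,k}^2-\mu_{m,l}^2|\ge2\pi\nu|k-l|$.
\item (B2) Let $Z:(0,\infty)\to(1,\infty)$ be the inverse of
$z\mapsto\sqrt{z^2-1}-\arccos(1/z)$. There is a continuous function $Z_1$ such
that, as $\nu\to\infty$,
\[
\mu_{m,k}=\nu Z(w)+\nu^{-1}Z_1(w)+o(\nu^{-1}),\qquad w=\pi(k-\tfrac14)/\nu,
\]
uniformly for $w$ in compact subsets of $(0,\infty)$.
\item (B3) Let $E(z)=e^{\sqrt{1-z^2}}/(1+\sqrt{1-z^2})$. Then $zE(z)$ is
strictly increasing on $[0,1]$. As $\nu\to\infty$, uniformly for
$0<z\le z^*<1$,
\[
J_\nu(\nu z)=(1+o(1))\,(2\pi\nu)^{-1/2}(1-z^2)^{-1/4}(zE(z))^\nu .
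\]
\end{description}
For (B1), see \cite[Chapter XV]{W}. Fact (B2) is Olver's uniform expansion of
the zeros, with the expansion of the Airy zeros inserted
\cite[\S10.21(viii), \S9.9(iv)]{NIST}. Fact (B3) is Debye's formula in uniform
form \cite[\S10.19(ii), \S10.20(i)]{NIST}.

In this subsection we only assume that $a=\sup_\omega|x|<1$. After a rotation,
$(a,0,\dots,0)\in\overline\omega$. Put
\[
\Sigma=\{x\in\overline\omega;\ x_1^2+x_2^2=a^2\},\qquad
\theta(x)=\arg(x_1+ix_2).
\]
If $a\le1/\sqrt2$, let $p=0$. Otherwise fix an integer $p\ge1$ with
$aZ(\pi/p)<1$.

\begin{Lemma}\label{spectrum}
Let $b>0$ and $N_0\in\mathbb N$. There are positive integers $k_m=O(m)$ and
numbers $A_m\to\infty$ such that
\[
\lambda_j\triangleq\mu_{m+pj,\,k_m+j}^2,\qquad
e_j\triangleq e_{m+pj,\,k_m+j}\qquad(0\le j\le N_0)
\]
have the following properties as $m\to\infty$.
\begin{description}
\item $(i)$ $\lambda_j=\lambda_0+A_mj-bj^2+o(1)$, and $\lambda_j=O(m^2)$.
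\item $(ii)$ The probability measure $\chi_\omega|e_0|^2dx$ gives mass $1-o(1)$
to each neighbourhood of $\Sigma$. Also $\|e_j\|\ge\exp(cm)$ for some $c>0$ and
all large $m$.
\item $(iii)$ $\|\chi_\omega(e_j-e^{ipj\theta}e_0)\|\to0$.
\end{description}
\end{Lemma}

\begin{proof}
\textit{Step 1. The eigenvalues.}

Let $w>0$, to be fixed below. Choose $k_m$ so that
$w_m=\pi(k_m-\frac14)/\nu\to w$. Put $H=Z^2$ and $q(w)=\pi-pw$. Passing from the
index $0$ to the index $j$ replaces $\nu$ by $\nu+pj$, and $w_m$ by
$w_m+jq(w_m)/(\nu+pj)$. By (B2) and Taylor's formula,
\[
\lambda_j=\lambda_0+A_mj+B(w)j^2+o(1),
\]
where
\[
A_m=\nu\,(2pH+qH')(w_m),\qquad B=p^2H+pqH'+\tfrac12q^2H''.
\]
With $\tau=\sqrt{H-1}$, we have $w=\tau-\arctan\tau$. Therefore
\[
H'=\frac{2H}\tau,\qquad H''=2H\Big(\frac1{\tau^2}-\frac1{\tau^4}\Big),\qquad
B=H\Big[\Big(p+\frac q\tau\Big)^2-\frac{q^2}{\tau^4}\Big].
\]
Define $w^*$ by $H(w^*)=2$ if $p=0$, and by $w^*=\pi/p$ if $p\ge1$. In both
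cases $B(w^*)\ge0$ and $aZ(w^*)\le1$, while $B(w)\to-\infty$ as $w\to0$. So we
can fix $w\in(0,w^*)$ with $B(w)=-b$. Since $q(w)>0$, we have $A_m\to\infty$.
This proves $(i)$. Moreover, $z\triangleq Z(w)$ satisfies $az<1$.

\textit{Step 2. Localization.}

Fix $a'\in(a,1/z)$, and let $z_j=\sqrt{\lambda_j}/(\nu+pj)$. By (B2),
$z_j\to z$, and $\nu(z_j-z_0)$ converges. By (B3), $e_j$ is a positive multiple
of a function $f_j$ satisfying
\begin{equation}\label{fj}
f_j(x)=(1+o(1))\,(x_1+ix_2)^{m+pj}E(z_j|x|)^{\nu+pj}(1-z^2|x|^2)^{-1/4},
\end{equation}
uniformly for $|x|\le a'$. On this ball, $|f_j|^{1/m}$ converges uniformly to
the continuous function $W(x)=|x_1+ix_2|E(z|x|)$. Consequently
\[
\|f_j\|_{L^2(V)}^{1/m}\to\sup_VW
\quad\mbox{for each nonempty open }V\subset\{|x|<a'\}.
\]
By the monotonicity in (B3), $W$ attains its maximum over $\overline\omega$
exactly on $\Sigma$, and $W(a',0,\dots,0)$ is larger than this maximum. Both
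assertions of $(ii)$ follow.

\textit{Step 3. Proportionality.}

Since $\nu(z_j-z_0)$ converges, (\ref{fj}) gives $f_j=(R_j+o(1))f_0$ uniformly
on $\omega$. Here $R_j$ is $(x_1+ix_2)^{pj}$ times a positive continuous
function of $|x|$. On $\Sigma$ we have $R_j=\rho_je^{ipj\theta}$ with a constant
$\rho_j>0$. Hence, by $(ii)$,
\[
\|\chi_\omega(f_j-\rho_je^{ipj\theta}f_0)\|=o(\|\chi_\omega f_0\|).
\]
Normalizing $f_j$ and $f_0$ yields $(iii)$.
\end{proof}

Given $\psi$ from Proposition \ref{circle}, we apply Lemma \ref{spectrum} with
the same $b$ and $N_0$, and define
\begin{equation}\label{phim}
\varphi_m(t)=\sum_jc_je^{i\lambda_jt}e_j,\qquad
\psi_m(\zeta,t)=\sum_jc_je^{i(j\zeta+(\lambda_j-\lambda_0-A_mj)t)}.
\end{equation}
Then $\varphi_m$ is a free solution, $\psi_m\to\psi$ uniformly for bounded $t$,
and
\begin{equation}\label{transfer}
\sup_{t\in\R}\big\|\chi_\omega\big(\varphi_m(t)
-e^{i\lambda_0t}\psi_m(A_mt+p\theta,t)\,e_0\big)\big\|\to0 .
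\end{equation}
We also recall that, for a compact interval $I'$ and $f\in C(\T\times I')$,
\begin{equation}\label{average}
\int_{I'}f(A_mt,t)\,dt\to\int_{I'}\int_\T f(\zeta,t)\,\frac{d\zeta}{2\pi}\,dt .
\end{equation}
This follows from the Riemann--Lebesgue lemma, after approximating $f$ by
trigonometric polynomials in $\zeta$.

\subsection{States with a sudden drop of the minimal norm}

In the rest of Section 3, $\omega=\{|x|<a\}$ with $a\le1/\sqrt2$. Thus $p=0$.
The orthogonal projection onto $\mathcal H_m$ commutes with $\chi_\omega$ and
with $e^{it\Delta}$, so it does not increase $M_T(\cdot)$. The next lemma is an
application of the classical moment method.

\begin{Lemma}\label{moment}
Let $(c_k)_{k\ge1}$ be finitely supported, and put
\[
y=\sum_kc_k\frac{e_{m,k}}{\|e_{m,k}\|^2},\qquad
\varphi(t)=\sum_kc_ke^{i\mu_{m,k}^2t}e_{m,k}.
\]
$(i)$ Let $0\le\sigma\in C_c^\infty(\R^+)$, with $\int\sigma=1$ and
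$\kappa\triangleq\nu^{-2}\|\sigma''\|_{L^1}\le1$. Then $y$ is steered by a
control satisfying
\[
\|u(t)\|\le\sigma(t)\big(\|\chi_\omega\varphi(t)\|+\kappa\|c\|_{\ell^1}\big).
\]
$(ii)$ $M_T(y)<\infty$ for every $T>0$.
\end{Lemma}

\begin{proof}
Write $v_k=\chi_\omega e_{m,k}$ and $g_{kl}=\mu_{m,k}^2-\mu_{m,l}^2$. For
$d\in\ell^1$ and a possibly complex $\sigma\in C_c^\infty(\R^+)$, the control
$u(t)=-\sigma(t)\sum_kd_ke^{i\mu_{m,k}^2t}v_k$ takes values in $\mathcal H_m$.
It therefore steers $y$ if and only if
\begin{equation}\label{mom}
c_l=\sum_kd_k\langle v_k,v_l\rangle\int\sigma(t)e^{ig_{kl}t}dt
\qquad\mbox{for all }l\ge1.
\end{equation}

$(i)$ This system reads $c=d+\mathcal Kd$, where $\mathcal K$ has zero diagonal.
By (B1) and two integrations by parts, its entries have modulus at most
$\kappa/(4\pi^2|k-l|^2)$. So its norm on $\ell^1$ is at most $\kappa/12$. The
Neumann series gives a solution with
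$\|d-c\|_{\ell^1}\le\kappa\|c\|_{\ell^1}$, and the bound follows.

$(ii)$ By linearity, suppose that $c$ has only one nonzero entry $c_k$. By (B1),
$\sum_{l\ne k}|g_{kl}|^{-1}<\infty$. Choose $l_0\ge k$ with
$\sum_{l>l_0}2\pi/|g_{kl}|<T/2$. Convolve a probability density in
$C_c^\infty(0,T/2)$ with all the uniform probability measures on
$[0,2\pi/|g_{kl}|]$, $l>l_0$. Then apply the operator
$\prod_{l\le l_0,\,l\ne k}(1+(ig_{kl})^{-1}\partial_t)$. The result is a
function $\sigma\in C_c^\infty(0,T)$ with $\int\sigma=1$ and
$\int\sigma e^{ig_{kl}t}dt=0$ for $l\ne k$. So (\ref{mom}) holds with $d=c$.
\end{proof}

\begin{Proposition}\label{block}
Let $0<r<r'$, $\ep\in(0,1)$ and $k\in\mathbb N$, and let $U\subset(0,r)$ be an
open interval. For every large $m$ there is a finite linear combination $y$ of
$e_{m,1},e_{m,2},\dots$ such that
\begin{description}
\item $(i)$ $y$ is steered by a control supported in $U$ with
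$\|u\|_\infty\le1$;
\item $(ii)$ $M_r(y)\ge1-2\ep$;
\item $(iii)$ for every $T\ge r'$, $y$ is steered by a control supported in
$(r,T)$ with $\|u\|_\infty\le\ep/T$;
\item $(iv)$ $\|\Delta^ky\|\le\ep$.
\end{description}
\end{Proposition}

\begin{proof}
Put $s=(r+r')/2$. Since $C_\ep$ depends only on $\ep$, we can choose a compact
interval $I\subset U$ with
\begin{equation}\label{shortI}
144\,C_\ep|I|\le\ep(1-s/r').
\end{equation}
Take $\psi$ and $L$ from Proposition \ref{circle}, and $\varphi_m,\psi_m$ from
(\ref{phim}). Set
\[
\tilde y=\sum_jc_j\frac{e_j}{\|e_j\|^2},\qquad y=\frac{|I|}{1+\ep}\,\tilde y .
\]
Property $(iv)$ follows from $(i)$ and $(ii)$ of Lemma \ref{spectrum}. Since
$p=0$, (\ref{transfer}) gives
\begin{equation}\label{scalar}
\|\chi_\omega\varphi_m(t)\|=|\psi_m(A_mt,t)|+o(1),
\quad\mbox{uniformly in }t\in\R.
\end{equation}

\textit{Step 1. Proof of $(i)$ and $(ii)$.}

By (\ref{c1}), there is a smooth probability density $\sigma$ supported in $I$
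such that
\[
\max\sigma\cdot\max_{\T\times I}|\psi|<(1+\ep)/|I|.
\]
Lemma \ref{moment}$(i)$ and (\ref{scalar}) then give $(i)$ for large $m$.

Next, $\langle\tilde y,\varphi_m(0)\rangle=\sum|c_j|^2$. By (\ref{scalar}),
(\ref{average}) and (\ref{c2}), for large $m$,
\[
\int_0^r\|\chi_\omega\varphi_m(t)\|\,dt<(1+\ep)|I|\sum|c_j|^2 .
\]
Hence (\ref{dual}) gives $M_r(y)\ge(1+\ep)^{-2}\ge1-2\ep$.

\textit{Step 2. For large $m$, the function
$\Theta_m(t)\triangleq\max_\zeta|\psi_m(\zeta,t)|$ satisfies}
\begin{equation}\label{mean}
\int_s^T\Theta_m(t)\,dt\le8C_\ep(T-s)\qquad\mbox{for all }T\ge s.
\end{equation}

For $T\le L$ this follows from (\ref{c1}). By Lemma \ref{spectrum}$(i)$,
\[
\psi_m(\zeta,t_0+t)=\sum_j\tilde c_je^{i(j\zeta-bj^2t)}+o(1),
\]
uniformly in $\zeta\in\T$, $t_0\in\R$ and $t\in[0,L]$. Here $\tilde c_j$ depends
on $m$ and $t_0$, and $|\tilde c_j|=|c_j|$. By (\ref{c3}), for large $m$, the
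integral of $\Theta_m$ over every interval of length $L$ is at most $2L$. For
$T\ge L>2s$, the left side of (\ref{mean}) is thus at most $4T\le8(T-s)$.

\textit{Step 3. Proof of $(iii)$.}

The functions $\Theta_m$ are Lipschitz continuous, uniformly in $m$. Fix
$\ell\in(0,r'-s]$ such that they vary by at most $1$ on intervals of length
$\ell$. Fix also a probability density $\sigma\in C_c^\infty(0,\ell)$ with
$\sigma\le2/\ell$.

Let $T\ge r'$ and $Q=\lfloor(T-s)/\ell\rfloor$, so that $Q\ell\ge(T-s)/2$.
Divide $[s,s+Q\ell]$ into $Q$ intervals of length $\ell$. By (\ref{mean}), the
mean of $\Theta_m$ is at most $16C_\ep$ on at least half of them. On each of
those, $\Theta_m\le17C_\ep$. Apply Lemma \ref{moment}$(i)$ to the corresponding
translate of $\sigma$, and use (\ref{scalar}). We obtain a control which steers
$\tilde y$, is supported inside that interval, and has norm at most
$36C_\ep/\ell$. How large $m$ must be depends neither on the interval nor on
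$T$.

These controls have disjoint supports. Their arithmetic mean steers $\tilde y$,
and its norm is at most
\[
\frac{72C_\ep}{Q\ell}\le\frac{144C_\ep}{T-s}\le\frac{144C_\ep}{(1-s/r')T}.
\]
By (\ref{shortI}), this proves $(iii)$.
\end{proof}

\subsection{Realization of an arbitrary admissible function}

\begin{proof}[Proof of Theorem \ref{main}]
Admissibility is necessary by Lemma \ref{basic}. Conversely, let $F$ be
admissible on $[T_*,\infty)$, and fix $c_*>0$ with $F(T)\ge c_*/T$ for all
$T\ge T_*$.

\textit{Step 1. The initial state.}

Consider the triples of rational numbers $(r,r',\Lambda)$ with $T_*<r<r'$ and
$0<\Lambda<F(r')$. List them as $(r_k,r_k',\Lambda_k)$, $k\ge1$, so that each
occurs infinitely often. Put
\[
U_k=(2^{-k}T_*,2^{1-k}T_*),\qquad
\ep_k=2^{-k}\min\{1,\,c_*/(2\Lambda_k)\}.
\]
Apply Proposition \ref{block} to $r_k,r_k',\ep_k,k,U_k$. This gives
$y_k\in\mathcal H_{m_k}$, and we can take $m_1<m_2<\cdots$. Define
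\[
y_0=\sum_{k\ge1}\Lambda_ky_k .
\]
All the eigenvalues involved exceed $1$, so $\|\Delta^ly_k\|\le\ep_k$ for
$0\le l\le k$. Since $\sum\Lambda_k\ep_k\le c_*/2$, the series converges in every
$D(\Delta^l)$.

\textit{Step 2. $M_T(y_0)\le F(T)$ for $T\ge T_*$.}

We may assume that $F(T)<\infty$. If $r_k'>T$, then
$\Lambda_k<F(r_k')\le F(T)$, and we steer $\Lambda_ky_k$ by means of Proposition
\ref{block}$(i)$. These controls have disjoint supports in $(0,T_*)$. If
$r_k'\le T$, we use Proposition \ref{block}$(iii)$. These controls are supported
in $(T_*,T)$, and the sum of their norms is at most $c_*/(2T)$.

The series of all these controls converges in $L^1(0,T;L^2(\Omega))$. Its sum
$u_T$ steers $y_0$, vanishes outside $(0,T)$, and satisfies
\begin{equation}\label{uT}
\|u_T\|_\infty\le F(T),\qquad\|\chi_{(T_*,\infty)}u_T\|_\infty\le F(T)/2 .
\end{equation}

\textit{Step 3. $M_T(y_0)\ge F(T)$ for $T\ge T_*$.}

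Let $\Lambda\in(0,F(T))$ be rational. By right-continuity, there are rational
numbers $r,r'$ with $T<r<r'$ and $\Lambda<F(r')$. For each of the infinitely
many indices $k$ of the triple $(r,r',\Lambda)$, projection onto
$\mathcal H_{m_k}$ gives
\[
M_T(y_0)\ge M_r(y_0)\ge\Lambda M_r(y_k)\ge\Lambda(1-2\ep_k).
\]
Let $k\to\infty$, and then $\Lambda\to F(T)$. In particular, $y_0\ne0$.

\textit{Step 4. Small times.}

Suppose that $F(T_*)<\infty$, and let $T>0$. The numbers $\Lambda_k$ are
bounded, and all but finitely many $U_k$ lie in $(0,T)$. The corresponding part
of $y_0$ is steered by a bounded control on $(0,T)$, as in Step 2. Lemma
\ref{moment}$(ii)$ applies to each of the other terms. So $M_T(y_0)<\infty$.

\textit{Step 5. Proof of $(ii)$.}

Let $G$ be admissible on $(0,M_*]$. For $T>0$, define
\[
F(T)=\inf\{M\in(0,M_*];\ G(M)\le T\}.
\]
Then $TF(T)\ge\inf_MMG(M)>0$. Since $G$ is non-increasing and right-continuous,
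$F(T)\le M$ is equivalent to $G(M)\le T$ for each $M\in(0,M_*]$. Thus $F$ is
non-increasing with closed sublevel sets, and so it is admissible.

Apply $(i)$ with some $T_*\in(0,G(M_*))$. Since $F=\infty$ on $(0,T_*]$, the
resulting state satisfies $M_T(y_0)=F(T)$ for all $T>0$. By (\ref{inverse}),
$T_M(y_0)=G(M)$ for all $M\in(0,M_*]$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Use the above construction with $T_*=1$ and $F(T)=1/\lfloor T\rfloor$. The
formula for $T_M$ follows from (\ref{inverse}). Note that, for
$v\in C_c^\infty(\omega\times\R^+)$, adding $(\partial_t+i\Delta)v$ to a control
adds $v$ to the solution.

$(i)$ Let $u$ be an optimal control of $(NOCP)_{T_M}$, extended by zero. Then
$\|u\|_\infty=M_{T_M}<M$. Take $0\ne v\in C_c^\infty(\omega\times(0,T_M))$. All
the controls $u+\rho(\partial_t+i\Delta)v$, $\rho\ge0$, drive $y_0$ to zero at
time $T_M$. By continuity, their norms take every value in $[M_{T_M},M]$. Those
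with norm at most $M$ are optimal for $(TOCP)_M$, and the assertions follow.

$(ii)$ Let $q=\lfloor T\rfloor\ge2$, so that $M_T=1/q$ and $T_{M_T}=q$. Take
$v\in C_c^\infty(\omega\times(1,T))$ with $v(\cdot,q)\ne0$. By (\ref{uT}), the
control $u_q+\rho(\partial_t+i\Delta)v$ is optimal for $(NOCP)_T$ when $\rho>0$
is small. Its solution is not zero at time $q$.
\end{proof}

\begin{Remark}
The second equivalence theorem of \cite{Z} uses the least norm $M^\tau$ of
controls which act on $(\tau,T)$ and drive $y_0$ to a target $z_d$ at time $T$.
Under the geometric control condition, $M^\tau$ is shown there to be continuous
and strictly increasing. Time reversal gives
$M^\tau=M_{T-\tau}\big(\overline{z_d-e^{-iT\Delta}y_0}\big)$. Hence, in the
setting of Theorem \ref{main} and for $0<\tau_*<T$, every non-decreasing
left-continuous function from $[0,\tau_*]$ to $(0,\infty]$ equals $M^\tau$ for
some $z_d$.
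\end{Remark}

\section{Control regions without symmetry}

\begin{Lemma}\label{conc}
Let $\omega$ be as in Theorem \ref{second}. For every $r,\kappa>0$ and every
compact interval $I\subset(0,r)$, there is a free solution $\varphi$ with
\[
\int_{(0,r)\setminus I}\|\chi_\omega\varphi(t)\|\,dt
<\kappa\int_I\|\chi_\omega\varphi(t)\|\,dt .
\]
\end{Lemma}

\begin{proof}
Take $\psi$ from Proposition \ref{circle}, with $s=r+1$ and $\ep$ to be chosen.
For $t\in I$, (\ref{c1}) gives
$\sum|c_j|^2\le(1+\ep)\|\psi(\cdot,t)\|_{L^1(\T)}$. Since
$(1+\ep)^2\le1+3\ep$, it follows from (\ref{c2}) that
\begin{equation}\label{ratio}
\int_{(0,r)\setminus I}\|\psi(\cdot,t)\|_{L^1(\T)}dt
<3\ep\int_I\|\psi(\cdot,t)\|_{L^1(\T)}dt .
\end{equation}

Suppose that $p\ge1$. Then $\Sigma$ is finite. Let $\theta_1,\dots,\theta_Q$ be
the angles of its points. By Lemma \ref{spectrum}$(ii)$, along a subsequence,
the measures $\chi_\omega|e_0|^2dx$ converge weakly to a probability measure on
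$\Sigma$, with weights $\varpi_1,\dots,\varpi_Q$. If $p=0$, put instead $Q=1$,
$\varpi_1=1$ and $\theta_1=0$.

In both cases, (\ref{transfer}) and the uniform continuity of $\psi$ give
$\|\chi_\omega\varphi_m(t)\|=f(A_mt,t)+o(1)$ uniformly on $[0,r]$, where
\[
f(\zeta,t)=\Big(\sum_{l=1}^Q\varpi_l|\psi(\zeta+p\theta_l,t)|^2\Big)^{1/2}.
\]
This function lies between $\sum_l\varpi_l|\psi(\zeta+p\theta_l,t)|$ and
$\sum_l|\psi(\zeta+p\theta_l,t)|$. So its mean over $\T$ lies between
$\|\psi(\cdot,t)\|_{L^1(\T)}$ and $Q\|\psi(\cdot,t)\|_{L^1(\T)}$. The number $Q$
is independent of $\ep$, so we can take $3Q\ep<\kappa$. By (\ref{average}) and
(\ref{ratio}), $\varphi_m$ has the required property for large $m$ in the
subsequence.
\end{proof}

\begin{proof}[Proof of Theorem \ref{second}]
Choose disjoint compact intervals $I_k\subset(0,T_*)$, $k\ge1$, whose endpoints
tend to $T_*$. By Lemma \ref{conc}, there are free solutions $\varphi^k$ with
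\[
\int_{I_k}\|\chi_\omega\varphi^k\|\,dt=1,\qquad
\int_{(0,T_*+k)\setminus I_k}\|\chi_\omega\varphi^k\|\,dt<\frac1k .
\]
Put $u(t)=\chi_\omega\varphi^k(t)/\|\chi_\omega\varphi^k(t)\|$ at the times
$t\in I_k$ where the denominator is nonzero, and $u(t)=0$ at all other times.
Define $y_0$ by (\ref{steer}). Then $M_T(y_0)\le1$ for $T\ge T_*$, and
(\ref{dual}) gives
\[
|\langle y_0,\varphi^k(0)\rangle|\ge1-1/k .
\]
As $k\to\infty$, the integral $\int_0^T\|\chi_\omega\varphi^k\|\,dt$ tends to
$0$ if $T<T_*$, and to $1$ if $T\ge T_*$. Applying (\ref{dual}) to an arbitrary
null control on $(0,T)$, we conclude that $M_T(y_0)=\infty$ in the first case
and $M_T(y_0)\ge1$ in the second.

Finally, for $M>1$ we have $T_M=T_*$ and $M_{T_M}=1<M$. So the proof of
Corollary \ref{cor}$(i)$ applies.
\end{proof}

\end{document}
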